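# Implicit Score-Driven Filters Are Optimal up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-driven filters are cheap substitutes for the exact Bayes filter, but existing error bounds do not say how much the substitution can cost. We bound this cost by a universal factor for linear state-space models with Gaussian state innovations and arbitrary log-concave observation noise. The implicit score-driven (ISD) filter has a natural density forecast and a constant learning rate defined by a non-Gaussian Riccati equation. Under a non-expansiveness condition that always holds for random-walk states, its cumulative Kullback–Leibler loss is at most 14 times that of the Bayes filter, plus an initialization term. The factor does not depend on the noise density, the dimensions, the signal-to-noise ratio or the sample size. Neither smoothness, strong concavity nor finite Fisher information is assumed. For scalar states, the long-run root mean squared prediction error is also within a universal factor of the minimum. No such factor exists for the standard explicit filter, even in the exponential duration model.

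**Keywords:** Implicit-gradient methods; Nonlinear filtering; Log-concavity; Information lower bounds

## 1 Introduction

Outside the linear Gaussian case, the optimal filter for a latent time-varying parameter generally propagates an entire distribution. Score-driven filters (Creal et al., 2013; Harvey, 2013) propagate a single vector. In the simulations of Koopman et al. (2016), they nevertheless forecast almost as well as the correctly specified state-space model.

Donker van Heel et al. (2024) began a theory of their long-run accuracy. They bound the error of explicit score-driven (ESD) and implicit score-driven (ISD) filters for strongly concave log densities. For the Gaussian local level model, they also observe that the optimized ISD bound cannot be improved by any filter, and that the optimizing learning rate is Kalman's steady-state variance. This article shows that their observation extends, up to a numerical constant, to all log-concave noise distributions.

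We first attach a density forecast to the ISD filter by normalizing the maximized objective of its update step. The Fisher information of this density enters a Riccati equation, whose solution is the learning rate. With Gaussian noise, the construction returns the steady-state Kalman filter.

Theorem 1 states that this filter incurs at most 14 times the Kullback–Leibler (KL) loss of the exact Bayes filter. The comparison is made separately for each model, in every dimension and at every horizon. Theorem 2 gives a counterpart for the root mean squared error (RMSE) of scalar states. Both results cover five of the nine designs of Donker van Heel et al. (2024), including Gaussian and Student's *t* stochastic volatility.

The main difficulty is to bound the loss of the Bayes filter from below. Cramér–Rao bounds cannot do this uniformly, since the Fisher information of the noise may be infinite. We use an optimal-transport inequality on the space of observation paths and evaluate it at a path built from ISD updates. This reduces the problem to a determinant inequality for an auxiliary Kalman filter.

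## 2 Implicit filters and their density forecasts

### 2.1 Problem setting

The observation $y_t\in\mathbb R^n$ and the state $\theta_t\in\mathbb R^d$ satisfy

$$y_t=Z_t\theta_t+\varepsilon_t,\qquad \theta_{t+1}=\omega+\Phi\theta_t+\eta_{t+1}.\tag{1}$$

Here $\theta_1\sim\mathrm N(m_1,C_1)$ and $\eta_t\sim\mathrm N(0,Q)$, with $C_1,Q\succ0$. The noise $\varepsilon_t$ has density $e^{-V}$ with $V$ convex, so that $p(y_t|\theta)=e^{-V(y_t-Z_t\theta)}$. The matrix $Z_t$ may be constant or random and is observed before $y_t$. The sequences $\{Z_t\},\{\varepsilon_t\},\{\eta_t\}$ are i.i.d., and independent of each other and of $\theta_1$. The static parameters are known, and $\mathcal F_t=\sigma(Z_s,y_s:s\le t)$.

A filter issues density forecasts $q_t$ based on $\mathcal F_{t-1}$ and $Z_t$. Its loss is the cumulative KL divergence from the true observation density,

$$\mathrm{KL}_T=\sum_{t=1}^T\mathrm E\log\frac{p(y_t|\theta_t)}{q_t(y_t)}.\tag{2}$$

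The Bayes filter, $q_t=p(\cdot|\mathcal F_{t-1},Z_t)$, minimizes every term. Its loss is the mutual information between states and observations:

$$\mathrm{KL}^{\rm opt}_T=I(\theta_{1:T};y_{1:T}\mid Z_{1:T}).$$

### 2.2 Filter specification

Fix a learning rate $H\succ0$, the penalty $P=H^{-1}$ and a deterministic starting value $\theta_{1|0}$. Write $\|x\|_P^2=x'Px$. The ISD filter of Lange et al. (2026) is

$$\theta_{t|t}=\operatorname*{argmax}_\theta\Big\{\log p(y_t|\theta)-\tfrac12\|\theta-\theta_{t|t-1}\|_P^2\Big\},\qquad \theta_{t+1|t}=\omega+\Phi\theta_{t|t}.\tag{3}$$

The ESD filter uses the update $\theta_{t|t}=\theta_{t|t-1}+H\nabla\log p(y_t|\theta_{t|t-1})$ instead.

### 2.3 Reformulation as an explicit filter

Given $Z$, define

$$W(v)=\min_u\Big\{V(v-Zu)+\tfrac12\|u\|_P^2\Big\},\qquad c=\int e^{-W(v)}\,\mathrm dv,\qquad r=e^{-W}/c,\tag{4}$$

and let $u(v)$ be the minimizer. Dependence on $Z$ and $P$ is suppressed. We call $r$ the *envelope density* and take

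$$q_t(y)=r(y-Z_t\theta_{t|t-1})\tag{5}$$

as the forecast of the ISD filter. Its loss (2) is denoted by $\mathrm{KL}_T^{\rm im}$. Some widening of the plug-in forecast $p(\cdot|\theta_{t|t-1})$ is unavoidable, because that forecast has infinite loss for uniform noise.

The function $\theta\mapsto W(y-Z\theta)$ is a Moreau envelope, with gradient $-Pu(y-Z\theta)$ (Moreau, 1965). Update (3) can therefore be written as

$$\theta_{t|t}=\theta_{t|t-1}+u(y_t-Z_t\theta_{t|t-1})=\theta_{t|t-1}+H\,\nabla_\theta\log r(y_t-Z_t\theta)\big|_{\theta=\theta_{t|t-1}}.$$

Thus the implicit filter for $e^{-V}$ is the explicit filter for $r$, and (3) and (5) form an ordinary score-driven model. This extends the dual representation of the Kalman filter in Donker van Heel et al. (2024, Example 1).

### 2.4 Computing the learning rate

Let $J(H)=P\,\mathrm E[u(w)u(w)']\,P$, where $Z$ is distributed as $Z_t$ and $w\sim r$ given $Z$. This is the Fisher information of the envelope density. We choose $H\succ0$ to solve

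$$H=\Phi\big(H-HJ(H)H\big)\Phi'+Q.\tag{6}$$

**Example 1 (Kalman filter).** For constant $Z$ and $\varepsilon_t\sim\mathrm N(0,R)$, the envelope density is $\mathrm N(0,R+ZHZ')$. Hence $J(H)=Z'(R+ZHZ')^{-1}Z$, and (6) is Kalman's algebraic Riccati equation.

For $\Phi=\phi I$, Proposition 1 below reduces (6) to a convex program.

### 2.5 Differences with the literature

**First**, the optimality results of Blasques et al. (2015), Gorgi et al. (2024) and de Punder et al. (2024) concern a single update. Hansen and Tong (2026) compare ESD and ISD updates with the Bayes update under a Gaussian prior of small variance. We compare whole filters, and the Bayes predictive law need be neither Gaussian nor concentrated.

**Second**, Donker van Heel et al. (2024, 2026) bound errors along the whole path and allow for misspecification. Their contraction conditions need strong concavity or strict mean reversion, and their bounds are shown to match the optimum only in a Gaussian case.

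**Third**, optimality results in scaling limits go back to Goggin (1992) and Nelson and Foster (1994); see also Beutner et al. (2023). The closest result is that of Banerjee and Gurvich (2025). For scalar models with smooth positive noise densities, they show that a score-corrected Kalman filter attains $1+o(1)$ times the minimal mean squared error in a range of signal-to-noise regimes, and they give rates. Their result is sharper than ours where it applies, but its constants depend on the density. We know of no earlier guarantee that is uniform over densities, regimes and dimensions.

Several ingredients are borrowed. Formula (5) is a penalized normalized maximum likelihood forecast (Shtarkov, 1987; Grünwald, 2007). For uniform noise on a convex body, $c$ is a rescaled Wills functional, which Mourtada (2023) connects to Gaussian coding. Filters driven by a predictive score, and Riccati recursions involving a Fisher information, appear in Masreliez (1975) and Masreliez and Martin (1977), under assumptions on the predictive law.

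## 3 Illustration: a random walk in uniform noise

Let $d=n=1$, $Z_t=\Phi=1$ and $\omega=0$, with $\varepsilon_t$ uniform on $[-\frac12,\frac12]$.

**Standard tools.** The score is zero wherever it exists, so the ESD filter cannot learn. The posterior Cramér–Rao bound (Tichavský et al., 1998) does not apply. The Kalman filter has long-run mean squared prediction error asymptotic to $\sqrt{Q/12}$ as $Q\to0$.

**ISD filter.** Update (3) moves the prediction to the nearest point of $[y_t-\frac12,y_t+\frac12]$. The envelope density is flat with Gaussian tails, and $c=1+\sqrt{2\pi H}$. Equation (6) becomes

$$\frac{H\sqrt{2\pi H}}{1+\sqrt{2\pi H}}=Q,\qquad\text{so that}\qquad H\sim\Big(\frac{Q^2}{2\pi}\Big)^{1/3}\quad\text{as }Q\to0.$$

**Comparison.** By Theorem 2 below, the ISD and Bayes filters both have mean squared error of order $Q^{2/3}$. The Kalman filter is worse by an unbounded factor.

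## 4 Theory: comparison with the Bayes filter

### 4.1 Assumptions

**Assumption 1 (Observation equation).** *The function $V:\mathbb R^n\to(-\infty,\infty]$ is convex and lower semicontinuous, and $\mathrm E\log(1+\|Z_t\|)<\infty$.*

**Assumption 2 (Learning rate).** *The matrix $H\succ0$ solves (6) and satisfies $\Phi H\Phi'\preceq H$.*

Assumption 1 allows skewed, kinked and compactly supported densities with dependent coordinates. It implies that $\kappa(P):=\mathrm E\log c$ is finite.

The inequality in Assumption 2 is the non-expansiveness condition of Donker van Heel et al. (2026, Remark 2). Some restriction on $\Phi$ is needed: with Laplace noise the ISD steps are bounded, so the filter cannot follow an explosive state. Assumption 2 can always be met for random walks and for autoregressions with a common coefficient.

**Proposition 1 (Existence of the learning rate).** *Let Assumption 1 hold and let $\Phi=\phi I$ with $|\phi|\le1$. If $|\phi|=1$, suppose that $\Pr(Z_tx\ne0)>0$ for all $x\neq0$. Then the convex function*

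$$P\mapsto\tfrac12\operatorname{tr}(PQ)+\phi^2\kappa(P)-\tfrac12(1-\phi^2)\log\det P\tag{7}$$

*attains its minimum over $P\succ0$. Assumption 2 holds if and only if $H^{-1}$ is a minimizer.*

### 4.2 Performance guarantees

**Theorem 1 (KL loss relative to the Bayes filter).** *Under Assumptions 1 and 2, for every $T\ge1$,*

$$\mathrm{KL}_T^{\rm im}\le14\,\mathrm{KL}_T^{\rm opt}+\Delta_1+13\,\delta_1.\tag{8}$$

*Here $\Delta_1$ is the KL divergence of $\mathrm N(m_1,C_1)$ from $\mathrm N(\theta_{1|0},H)$. The term $\delta_1$ is zero if $C_1\succeq H$, and equals $\frac12\log\det(I+C_1^{-1}H)$ otherwise. In particular, if $\theta_1\sim\mathrm N(\theta_{1|0},H)$, then $\mathrm{KL}_T^{\rm im}\le14\,\mathrm{KL}_T^{\rm opt}$.*

The ISD filter carries $d$ numbers from one period to the next and solves one convex problem per observation. The theorem limits what any amount of additional memory or computation can gain.

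Write $\overline{\mathrm{KL}}=\limsup_{T\to\infty}\mathrm{KL}_T/T$. The first corollary shows that the factor tends to one when observations are highly informative.

**Corollary 1.1.** *Under Assumptions 1 and 2, with $b=\overline{\mathrm{KL}}{}^{\rm opt}$,*

$$\overline{\mathrm{KL}}{}^{\rm im}\le\min\big\{14\,b,\ \ b+2\sqrt{e\,d\,b}+d/2\big\}.$$

For random walks, a one-period calculation determines the loss of the Bayes filter up to a constant. The guarantee also survives misspecification of the state process.

**Corollary 1.2.** *In the setting of Proposition 1, let $\Phi=I$ and $\omega=0$. Let $H^{-1}$ attain $\Lambda=\min_{P\succ0}\{\kappa(P)+\frac12\operatorname{tr}(PQ)\}$. Then*

$$\Lambda/13\le\overline{\mathrm{KL}}{}^{\rm opt}\le\overline{\mathrm{KL}}{}^{\rm im}\le\Lambda.$$

*The last inequality remains valid if $\{\theta_t\}$ is any square-integrable martingale, independent of $\{Z_t,\varepsilon_t\}$, whose increments have covariance at most $Q$. The ISD filter is therefore minimax over this class up to the factor 13.*

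For point predictions, let $\mathrm{RMSE}=\limsup_{t\to\infty}(\mathrm E|\theta_t-\theta_{t|t-1}|^2)^{1/2}$. The optimal prediction is $\mathrm E[\theta_t|\mathcal F_{t-1}]$.

**Theorem 2 (RMSE relative to the Bayes filter).** *Let $d=n=1$, $Z_t=1$ and $\Phi=\phi\in[0,1]$. Under Assumptions 1 and 2,*

$$\sqrt{H/3}\le\mathrm{RMSE}^{\rm opt}\le\mathrm{RMSE}^{\rm im}\le9.5\sqrt H.$$

*In particular, $\mathrm{RMSE}^{\rm im}\le17\,\mathrm{RMSE}^{\rm opt}$.*

Up to constants, the learning rate is thus the minimal prediction variance, as it is in the Gaussian case. None of the constants is claimed to be sharp.

## 5 Application to volatility and duration models

Scale models with an exponential link take the form (1) after a logarithmic transformation. The transformation changes neither update (3) nor the information in the data. Table 1 lists five such designs from Donker van Heel et al. (2024). Each $V$ is convex, so Theorems 1 and 2 apply for all $Q>0$ and $\phi\in[0,1]$. None is strongly convex.

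**Table 1.** Scale models with raw observation $D_t$ and shape parameters $k$ and $\nu$.

| Model | $y_t$ | $V(z)$, up to a constant |
|---|---|---|
| Exponential intensity | $-\log D_t$ | $e^{-z}+z$ |
| Gamma duration | $\log D_t$ | $e^z-kz$ |
| Weibull duration | $\log D_t$ | $e^{kz}-kz$ |
| Gaussian volatility | $\log D_t^2$ | $(e^z-z)/2$ |
| Student's *t* volatility | $\log D_t^2$ | $\frac{\nu+1}2\log\big(1+\frac{e^z}{\nu-2}\big)-\frac z2$ |

The Fisher information is constant in these models, so the usual scalings of the ESD filter all amount to a constant learning rate. No choice of that rate yields an analogue of Theorem 2.

**Proposition 2 (Failure of the explicit filter).** *Let $d=n=Z_t=\Phi=1$, $\omega=0$ and $V(z)=e^z-z$. For every $Q>0$ and every constant learning rate of the ESD filter,*

$$(\mathrm{RMSE}^{\rm ex})^2\ge Q\,e^{Q/2}/33,\qquad\text{whereas}\qquad(\mathrm{RMSE}^{\rm opt})^2\le Q+\pi^2/6.$$

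## 6 Conclusion

For log-concave observation noise and non-expansive Gaussian state dynamics, an implicit score-driven filter with a constant learning rate is within a universal factor of the Bayes filter. This holds in KL loss in every dimension, and in RMSE for scalar states. The proofs use the additive structure of (1), so they do not cover Poisson counts or time-varying correlations. Those models, and the best constants, remain open.

# Appendix

Throughout, $h$ denotes differential entropy and $x_+=\max(x,0)$.

## A Preliminaries and proof of Proposition 1

Since $e^{-V}$ is a log-concave density, $V(z)\ge a_0\|z\|-b_0$ for some $a_0>0$ and $b_0$. For $P=I$, the inequalities $\frac12\|u\|^2\ge\|u\|-\frac12$ and $\|v\|\le\|v-Zu\|+\|Z\|\|u\|$ give

$$\frac{\|v\|}{1/a_0+\|Z\|}-b_0-\tfrac12\le W(v)\le V(v).$$

Hence $1\le c<\infty$, the density $r$ is log-concave with finite moments and entropy, and $\kappa<\infty$. General $P$ follows by rescaling $Z$.

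**Proof of Proposition 1.** Where finite, $W(v)$ is a minimum of affine functions of $P$ with a unique minimizer. It is therefore concave and differentiable in $P$, with gradient $\frac12uu'$. By Hölder's inequality, $\log c$ and $\kappa$ are convex. Difference quotients of convex functions are monotone, so we may differentiate under both integrals to obtain $\nabla\kappa=-\frac12HJ(H)H$.

The first-order condition for (7) is then $Q=\phi^2HJ(H)H+(1-\phi^2)H$, which is (6). The inequality $\phi^2H\preceq H$ is trivial.

For existence, we show that (7) diverges at infinity and at singular matrices. Since $\kappa\ge0$ and $Q\succ0$, this is clear except when $|\phi|=1$ and $P_j\to P_\infty$ with $P_\infty x=0$ for some $x\neq0$. In that case,

$$\liminf_j e^{-W_j(v)}\ge\sup_{s\in\mathbb R}e^{-V(v-sZx)}.$$

The right side has infinite integral whenever $Zx\ne0$. Fatou's lemma gives $\kappa(P_j)\to\infty$. ∎

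**Normalization.** In the rest of Appendix A and in Appendices B–D, we replace $\theta$ by $H^{-1/2}\theta$, so that $H=P=I$. This leaves the KL losses unchanged. With $G=\mathrm E[uu']$, Assumption 2 becomes

$$\|\Phi\|\le1,\qquad Q=(I-\Phi\Phi')+\Phi G\Phi'.\tag{9}$$

We use the following standard properties of Moreau envelopes. If $W(v)<\infty$, then $x\mapsto W(v+Zx)$ is convex with gradient $u(v+Zx)\in\operatorname{range}(Z')$, and

$$x'\big(u(v+Zx)-u(v)\big)\ge\|u(v+Zx)-u(v)\|^2.\tag{10}$$

In particular, the gradient is 1-Lipschitz. For almost every such $v$, the Hessian $M(v)$ at $x=0$ exists, satisfies $0\preceq M\preceq I$ and vanishes on $\ker Z$.

**Lemma 1.** *Given $Z$, under the density $r$, we have $\mathrm Eu=0$, $\mathrm E[uu']=\mathrm EM$ and $\log c\ge\frac12\mathrm E\|u\|^2$.*

*Proof.* Fix $x$ with $Zx\neq0$; otherwise $x'u=0$ and $Mx=0$. On a line where it is finite, $g(s)=W(v+sZx)$ grows at least linearly and has a Lipschitz derivative. Therefore $\int g'e^{-g}=0$ and $\int(g')^2e^{-g}=\int g''e^{-g}$. Since $g'=x'u$ and $g''=x'Mx$, integrating over parallel lines proves the first two claims.

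For the third, let $W_s$ and $c_s$ correspond to $P=I/s$. The function $(v,s)\mapsto W_s(v)$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log c_s$ is concave on $(0,\infty)$. It is also nonnegative, which gives $\log c_s\le s\log c$ for $s>1$.

On the other hand, $W_s\le W-\frac12(1-1/s)\|u\|^2$. Jensen's inequality yields $\log c_s\ge\log c+\frac12(1-1/s)\mathrm E\|u\|^2$. Combine the two bounds, divide by $s-1$ and let $s\downarrow1$. ∎

Consequently $0\preceq G\preceq I$, and

$$\Lambda:=\kappa+\tfrac12\operatorname{tr}G\ \ge\ \operatorname{tr}G.\tag{11}$$

## B Proof of Theorem 1

The theorem follows from the two inequalities

$$\mathrm{KL}_T^{\rm im}\le\mathrm{KL}_T^{\rm opt}+T\Lambda+\Delta_1,\tag{12}$$

$$T\Lambda\le13\,(\mathrm{KL}_T^{\rm opt}+\delta_1).\tag{13}$$

### B.1 The upper bound (12)

Put $x_t=\theta_t-\theta_{t|t-1}$, $v_t=Z_tx_t+\varepsilon_t$ and $x_t^+=\theta_t-\theta_{t|t}=x_t-u(v_t)$. The objective in (4) is 1-strongly convex. Evaluating it at $u=x_t$ gives the usual proximal inequality (cf. Kulis and Bartlett, 2010),

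$$V(\varepsilon_t)+\tfrac12\|x_t\|^2\ge W(v_t)+\tfrac12\|x_t^+\|^2.$$

The ISD loss in period $t$ is $l_t=\mathrm E[W(v_t)+\log c-V(\varepsilon_t)]\ge0$. Hence

$$l_t+\tfrac12\mathrm E\|x_t^+\|^2\le\kappa+\tfrac12\mathrm E\|x_t\|^2.\tag{14}$$

By induction, all these terms are finite. So is the Bayes loss $b_t=h(\theta_t|\mathcal F_{t-1})-h(\theta_t|\mathcal F_t)\le l_t$.

Let $\Delta_t$ be the expected KL divergence of the law of $\theta_t$ given $\mathcal F_{t-1}$ from $\mathrm N(\theta_{t|t-1},I)$:

$$\Delta_t=\tfrac12\mathrm E\|x_t\|^2+\tfrac d2\log2\pi-h(\theta_t|\mathcal F_{t-1}).$$

Define $\Delta_t^+$ in the same way from $\mathcal F_t$ and $\theta_{t|t}$. Then (14) reads $l_t\le\kappa+b_t+\Delta_t-\Delta_t^+$.

By (9), $\eta_{t+1}$ is distributed as the sum of independent vectors $\eta^{(1)}\sim\mathrm N(0,I-\Phi\Phi')$ and $\eta^{(2)}\sim\mathrm N(0,\Phi G\Phi')$. The kernel $\theta\mapsto\omega+\Phi\theta+\eta^{(1)}$ maps $\mathrm N(\theta_{t|t},I)$ to $\mathrm N(\theta_{t+1|t},I)$. By data processing, it does not increase the divergence. Adding $\eta^{(2)}$ does not reduce entropy, and it raises the second moment by $\operatorname{tr}(\Phi G\Phi')\le\operatorname{tr}G$. Thus $\Delta_{t+1}\le\Delta_t^++\frac12\operatorname{tr}G$, and

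$$l_t\le b_t+\Lambda+\Delta_t-\Delta_{t+1}.$$

Summing over $t$ proves (12).

### B.2 An information inequality

We use the following result of Brenier (1991) and McCann (1997). Let $Y$ and $Y^*$ have densities, finite second moments and finite entropies. Then $Y^*$ can be realized as $\tau(Y)$, where $\tau$ is the gradient of a convex function, and

$$h\big((1-\lambda)Y+\lambda Y^*\big)\ge(1-\lambda)h(Y)+\lambda h(Y^*),\qquad0\le\lambda\le1.$$

The idea of differentiating along this interpolation is familiar from Otto and Villani (2000).

**Lemma 2.** *Let $Y=L\xi+\varepsilon$, where $L$ is a matrix, $\xi\sim\mathrm N(0,I_m)$, and $\varepsilon$ is independent of $\xi$ with log-concave density $e^{-\mathcal V}$. Put $\mathcal I=I(\xi;Y)$. Let $Y^*$ have a density, finite entropy and finite second moment. Let $U$ be a square-integrable function of $Y^*$ with $\mathrm E\mathcal V(Y^*-LU)<\infty$. Then*

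$$h(Y^*)-\mathrm E\mathcal V(Y^*-LU)\le\mathcal I+\sqrt{2\,\mathcal I\,\mathrm E\|U\|^2}.$$

*Proof.* Realize $Y^*=\tau(Y)$ as above, so that $U$ is a function of $Y$. For $0<\lambda<1$, set

$$Y_\lambda=(1-\lambda)Y+\lambda Y^*,\qquad\xi_\lambda=(1-\lambda)\xi+\lambda U.$$

Since $\tau$ is monotone, $Y_\lambda$ determines $Y$. Hence $h(\xi_\lambda|Y_\lambda)=h(\xi)-\mathcal I+m\log(1-\lambda)$. Using $h(Y)=h(\varepsilon)+\mathcal I$, we obtain

$$h(\xi_\lambda,Y_\lambda)\ge h(\xi)+m\log(1-\lambda)+(1-\lambda)h(\varepsilon)+\lambda h(Y^*)-\lambda\mathcal I.$$

Entropy is at most the cross-entropy with any density. Take the density $(x,y)\mapsto\mathrm N(x;0,(1-\lambda)^2I)\,e^{-\mathcal V(y-Lx)}$. Since $Y_\lambda-L\xi_\lambda=(1-\lambda)\varepsilon+\lambda(Y^*-LU)$ and $\mathcal V$ is convex,

$$h(\xi_\lambda,Y_\lambda)\le h(\xi)+m\log(1-\lambda)+\lambda\mathrm E[\xi'U]+O(\lambda^2)+(1-\lambda)h(\varepsilon)+\lambda\mathrm E\mathcal V(Y^*-LU).$$

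Compare the two bounds, divide by $\lambda$ and let $\lambda\downarrow0$. This gives

$$h(Y^*)-\mathrm E\mathcal V(Y^*-LU)\le\mathcal I+\mathrm E\big[\mathrm E[\xi|Y]'U\big].$$

A law with mean $\mu$ has divergence at least $\frac12\|\mu\|^2$ from $\mathrm N(0,I)$. Therefore $\mathrm E\|\mathrm E[\xi|Y]\|^2\le2\mathcal I$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### B.3 A smoothing kernel

We will apply Lemma 2 to whole paths, with $U$ a moving average of independent ISD steps. The average must be smooth enough to resemble a state path, without reducing the entropy of $Y^*$. Lemmas 3 and 4 establish these two properties.

Define

$$a=\sqrt e,\qquad B=(I+2G)^{-1},\qquad A=\Phi B.$$

If $\|A'x\|=\|x\|$, then $\|\Phi'x\|=\|x\|$ and $G\Phi'x=0$, so $x'Qx=0$ by (9). Hence $\|A\|<1$.

Let $K$ be the $Td\times Td$ matrix with blocks $K_{ts}=A^{t-s}$ for $t\ge s$ and $K_{ts}=(A')^{s-t}$ for $t<s$. It is positive definite, being the covariance matrix of the backward chain

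$$\chi_T\sim\mathrm N(0,I),\qquad\chi_{t-1}=A'\chi_t+\mathrm N(0,I-A'A).\tag{15}$$

Let $C$ be the covariance matrix of $\theta_{1:T}$, so that

$$k'C^{-1}k=\|k_1\|^2_{C_1^{-1}}+\sum_{t<T}\|k_{t+1}-\Phi k_t\|^2_{Q^{-1}}.$$

**Lemma 3.** *If $C_1\succeq I$, every diagonal block of $KC^{-1}K$ is at most $2I$.*

*Proof.* Put $S=(I-\Phi\Phi')^{1/2}$. By (9), for all vectors $f$ and $g$,

$$\|Sf+\Phi G^{1/2}g\|^2_{Q^{-1}}\le\|f\|^2+\|g\|^2.$$

Also, $I-B=2GB$ and $4GB^2\preceq I-B^2$. Fix $s$ and $x$, and let $k_t=K_{ts}x$.

For $t\ge s$, we have $k_{t+1}-\Phi k_t=-\Phi G^{1/2}(2G^{1/2}Bk_t)$. Thus

$$\|k_{t+1}-\Phi k_t\|^2_{Q^{-1}}\le k_t'(I-B^2)k_t\le\|k_t\|^2-\|k_{t+1}\|^2.$$

For $t<s$, we have $k_{t+1}-\Phi k_t=S(Sk_{t+1})+\Phi G^{1/2}(2G^{1/2}B\Phi'k_{t+1})$. Thus

$$\|k_{t+1}-\Phi k_t\|^2_{Q^{-1}}\le k_{t+1}'(I-\Phi B^2\Phi')k_{t+1}=\|k_{t+1}\|^2-\|k_t\|^2.$$

The initial term is at most $\|k_1\|^2$. Both sums telescope, giving $k'C^{-1}k\le2\|x\|^2$. ∎

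**Lemma 4.** *Let $M_1,\dots,M_T$ be independent random matrices with $0\preceq M_t\preceq I$ and $\mathrm EM_t\preceq G$. Put $\mathbf M=\operatorname{diag}(M_1,\dots,M_T)$. Then*

$$\mathrm E\log\det\big(I+(aK-I)\mathbf M\big)\ge0.$$

*Proof.* The determinant equals $\det(I-\mathbf M+a\mathbf M^{1/2}K\mathbf M^{1/2})$, which is nonnegative and bounded above. By the reverse Fatou lemma, it suffices to treat $(1-\epsilon)\mathbf M$. So assume $M_t\preceq(1-\epsilon)I$.

Given $\mathbf M$, the matrix in the last determinant is the covariance of the artificial observations

$$o_t=\sqrt a\,M_t^{1/2}\chi_t+\mathrm N(0,I-M_t)$$

of the chain (15). Run the Kalman filter on them from $t=T$ down to $t=1$. Let $\Sigma_t$ and $\Sigma_t^+$ be the covariances of $\chi_t$ before and after observing $o_t$. Both are at most $I$ and are bounded away from singularity. Moreover, $\Sigma_T=I$, and $\Sigma_t$ is independent of $M_t$. By the prediction error decomposition, the log determinant equals $\sum_tF_t(a)$, where

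$$F_t(s)=\log\det\big(I-M_t+sM_t^{1/2}\Sigma_tM_t^{1/2}\big).$$

We control this sum with the potential $\Psi(\Sigma)=\frac12\operatorname{tr}\Sigma^{1/2}$.

*Update step.* Drop the index $t$. Let $\Gamma=\Sigma^{1/2}M(I-M)^{-1}\Sigma^{1/2}$ have eigenvalues $\gamma_i$, and put $\rho_i=(1+a\gamma_i)^{-1/2}\in(0,1]$. Then

$$F(s)=\log\det(I-M)+\log\det(I+s\Gamma),\qquad\Sigma^+=\Sigma^{1/2}(I+a\Gamma)^{-1}\Sigma^{1/2}.$$

We need three estimates.

(i) For a unit vector $x$, the number $x'(I-M+M^{1/2}\Sigma M^{1/2})x$ is a weighted average of $1$ and the eigenvalues of $\Sigma$. By Jensen's inequality, its logarithm is at least $x'M^{1/2}(\log\Sigma)M^{1/2}x$. Summing over an eigenbasis of $I-M+M^{1/2}\Sigma M^{1/2}$ gives $F(1)\ge\operatorname{tr}(M\log\Sigma)$.

(ii) The function $e^{\rho/2}-1-(a-1)\rho^2$ is concave on $[0,1]$ and vanishes at both endpoints, so it is nonnegative there. Therefore

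$$F(a)-F(1)=\sum_i\log\frac a{1+(a-1)\rho_i^2}\ge\tfrac12\sum_i(1-\rho_i).$$

(iii) The number $2\Psi(\Sigma^+)$ is the sum of the singular values of $(I+a\Gamma)^{-1/2}\Sigma^{1/2}$, so it is at least the trace of that matrix. Since $\Sigma\preceq I$,

$$\Psi(\Sigma)-\Psi(\Sigma^+)\le\tfrac12\operatorname{tr}\big[\Sigma^{1/2}\big(I-(I+a\Gamma)^{-1/2}\big)\big]\le\tfrac12\sum_i(1-\rho_i).$$

Combine (i)–(iii) and take expectations. Independence and $\log\Sigma_t\preceq0$ give

$$\mathrm EF_t(a)\ge\mathrm E\big[\operatorname{tr}(G\log\Sigma_t)+\Psi(\Sigma_t)-\Psi(\Sigma_t^+)\big].\tag{16}$$

*Prediction step.* Put $X=\Sigma_{t-1}$ and $X_0=I-\Phi'(I-\Sigma_t^+)\Phi$. By (15), $I-X=B(I-X_0)B$. Since $\|\Phi\|\le1$, the ordered eigenvalues of $I-X_0$ are at most those of $I-\Sigma_t^+$. Hence $\Psi(X_0)\ge\Psi(\Sigma_t^+)$.

From $B^{-1}=I+2G$ we get

$$X-X_0=2G(I-X)+2(I-X)G+4G(I-X)G,$$

and the last term is positive semidefinite. Concavity of $\Psi$ now gives

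$$\Psi(X)-\Psi(X_0)\ge\tfrac14\operatorname{tr}\big[X^{-1/2}(X-X_0)\big]\ge\operatorname{tr}\big[GX^{-1/2}(I-X)\big].$$

Since $(1-x)/\sqrt x\ge-\log x$ on $(0,1]$, we conclude that

$$\operatorname{tr}(G\log\Sigma_{t-1})+\Psi(\Sigma_{t-1})-\Psi(\Sigma_t^+)\ge0.\tag{17}$$

Sum (16) over $t$ and apply (17) for $t=2,\dots,T$. What remains is $\Psi(I)-\mathrm E\Psi(\Sigma_1^+)\ge0$. ∎

### B.4 The lower bound (13)

Suppose first that $C_1\succeq I$. Given $\mathbf Z=\operatorname{diag}(Z_1,\dots,Z_T)$, draw independent $w_t$ from the corresponding envelope densities. Stack them into $\mathbf w$, and stack the steps $u(w_t)$ into $\mathbf u$. Define

$$Y^*=\mathbf w+\mathbf Z(aK-I)\mathbf u,\qquad L=\mathbf ZC^{1/2},\qquad U=aC^{-1/2}K\mathbf u.$$

*Injectivity.* The map $\mathbf w\mapsto Y^*$ sends each affine subspace $\mathbf w+\operatorname{range}(\mathbf Z)$ into itself and is Lipschitz there. Suppose that $\mathbf w$ and $\mathbf w+\mathbf Zx$ have the same image, and let $g=\mathbf u(\mathbf w+\mathbf Zx)-\mathbf u(\mathbf w)$. Then $\mathbf Z(x-g+aKg)=0$. Since $g\in\operatorname{range}(\mathbf Z')$,

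$$g'(x-g)+a\,g'Kg=0.$$

The first term is nonnegative by (10). Hence $g=0$ and $\mathbf Zx=0$. The map is thus injective, and $U$ is a function of $Y^*$.

*Entropy.* Let $M_t=M(w_t)$. These matrices are i.i.d. with mean $G$ by Lemma 1. The matrix $I+(aK-I)\mathbf M$ acts as the identity on $\ker\mathbf Z$, so its determinant is the Jacobian on each of the affine subspaces. By Lemma 4, the logarithm of this determinant is integrable. The change-of-variables formula, applied on each subspace, shows that $Y^*$ has a density given $\mathbf Z$, with

$$h(Y^*)=\sum_th(w_t)+\mathrm E\big[\log\det(I+(aK-I)\mathbf M)\mid\mathbf Z\big].$$

*Application of Lemma 2.* Condition on $\mathbf Z$ and take $\mathcal V(z)=\sum_tV(z_t)$. Up to a deterministic shift, $L\xi+\varepsilon$ is the observed path. Thus $\mathcal I$ has mean $\mathrm{KL}_T^{\rm opt}$ over $\mathbf Z$.

We have $Y^*-LU=\mathbf w-\mathbf Z\mathbf u$. By (4), given $Z_t$,

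$$h(w_t)-\mathrm EV\big(w_t-Z_tu(w_t)\big)=\log c+\tfrac12\mathrm E\|u(w_t)\|^2.$$

By Lemma 4, the left side of Lemma 2 therefore has mean at least $T\Lambda$ over $\mathbf Z$.

The steps $u(w_t)$ are i.i.d. with mean zero and covariance $G$. Lemma 3 gives $\mathrm E\|U\|^2\le2eT\operatorname{tr}G$. Averaging Lemma 2 over $\mathbf Z$ and using the Cauchy–Schwarz inequality,

$$T\Lambda\le\mathrm{KL}_T^{\rm opt}+2\sqrt{e\,\mathrm{KL}_T^{\rm opt}\;T\operatorname{tr}G}.\tag{18}$$

By (11), we may replace $\operatorname{tr}G$ by $\Lambda$. Solving the resulting quadratic inequality yields

$$T\Lambda\le\big(\sqrt e+\sqrt{e+1}\big)^2\,\mathrm{KL}_T^{\rm opt}\le13\,\mathrm{KL}_T^{\rm opt}.$$

*General initial covariance.* Apply the argument to the states $\tilde\theta_t=\theta_t+\Phi^{t-1}\xi_0$, where $\xi_0\sim\mathrm N(0,I)$ is independent of everything else. Let $\tilde y$ be the corresponding observations. Given $\mathbf Z$, the chain rule and data processing give

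$$I(\tilde\theta;\tilde y)=I(\xi_0;\tilde y)+I(\theta;\tilde y|\xi_0)\le I(\xi_0;\tilde\theta_1)+I(\theta;y).$$

Since $I(\xi_0;\tilde\theta_1)=\frac12\log\det(I+C_1^{-1})$, inequality (18) holds with $\mathrm{KL}_T^{\rm opt}+\delta_1$ in place of $\mathrm{KL}_T^{\rm opt}$. This proves (13), and with it Theorem 1. ∎

## C Proof of Corollaries 1.1 and 1.2

Since $\mathrm E\|x_{t+1}\|^2\le\mathrm E\|x_t^+\|^2+\operatorname{tr}Q$, summing (14) gives

$$\overline{\mathrm{KL}}{}^{\rm opt}\le\overline{\mathrm{KL}}{}^{\rm im}\le\kappa+\tfrac12\operatorname{tr}Q.\tag{19}$$

By (9), $\operatorname{tr}Q\le d$. By (18), $\kappa\le\Lambda\le b+2\sqrt{e\,d\,b}$. Together with Theorem 1, this proves Corollary 1.1.

If $\Phi=I$, then $Q=G$, so the two definitions of $\Lambda$ agree. The bounds in Corollary 1.2 follow from (13) and (19). The derivation of (19) requires of $\eta_{t+1}$ only that it is orthogonal to $x_t^+$ and has second-moment matrix at most $Q$. Both properties hold for the stated martingales. ∎

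## D Proof of Theorem 2

Rescale $y_t$ together with $\theta_t$, so that $H=Z_t=1$. Then $u=W'$, $M=u'\in[0,1]$ and $G>0$. The map $\pi(v)=v-u(v)$ is nondecreasing, and $u(v)$ is a subgradient of $V$ at $\pi(v)$. Equation (9) reads

$$1-Q=\phi^2(1-G),\qquad\text{so that}\qquad G\le Q\le1.$$

We write $\mathrm E_r$ for expectation under $r$.

### D.1 Lower bound

The Bayes prediction variance is at least $Q$, so we may assume $Q<1$. Since $W\ge V\circ\pi$,

$$1\ge\int e^{-V(\pi(v))}\pi'(v)\,\mathrm dv\ge\int e^{-W}(1-M)=c\,(1-G).$$

By (19), $b=\overline{\mathrm{KL}}{}^{\rm opt}\le-\log(1-G)+Q/2$.

Suppose the Bayes mean squared error is at most $m$ for all large $t$. Let $N_t$ be the variance of a Gaussian variable with entropy $h(\theta_t|\mathcal F_{t-1})$. Then $Q\le N_t\le m$ for large $t$. The conditional entropy power inequality gives

$$(1-Q/m)N_{t+1}\ge N_{t+1}-Q\ge\phi^2e^{-2b_t}N_t.$$

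Taking geometric means over $t$,

$$1-Q/m\ge\phi^2e^{-2b}\ge\phi^2(1-G)^2e^{-Q}\ge(1-Q)^3\ge1-3Q.$$

Hence $m\ge1/3$.

### D.2 Upper bound

*Step 1: restoring force under $r$.* Let $g(v)=u(v+1)-u(v)\in[0,1]$. Since $W(v-z)\le W(v)-zu(v)+z^2/2$,

$$\mathrm E_rg=\int_0^1\!\!\int M(v)\,r(v-z)\,\mathrm dv\,\mathrm dz\ge\int_0^1e^{-z^2/2}\,\mathrm E_r[Me^{zu}]\,\mathrm dz.$$

Lemma 1 gives $\mathrm E_rM=\mathrm E_ru^2=G$. As $0\le M\le1$, the Cauchy–Schwarz inequality yields $|\mathrm E_r[Mu]|\le G$. Jensen's inequality under the density $Mr/G$ then gives $\mathrm E_r[Me^{zu}]\ge Ge^{-z}$. Since $e^{-z-z^2/2}\ge1-z$, we obtain $\mathrm E_rg\ge G/2$.

Let $\psi(v)=e^{-u(v+3/2)/2}$. Convexity of $W$ implies $r(v)e^{-u(v+1/2)/2}\le r(v+1/2)$. Therefore

$$\mathrm E_r\psi\le\mathrm E_re^{-g/2}\le1-\tfrac12(1-e^{-1/2})G.$$

*Step 2: transfer to the true noise.* The set $\mathcal S=\{u\le4\}$ is a left half-line or all of $\mathbb R$. By Cantelli's inequality, its $r$-probability is at least $(1+G/16)^{-1}$.

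For $v\in\mathcal S$, we have $v-4\le\pi(v)$. So $v-4$ cannot lie to the right of the domain of $V$, and $V'(v-4)\le u(v)=W'(v)$ wherever the derivative exists. The likelihood ratio $e^{-V(v-4)}/r(v)$ is thus nondecreasing on $\mathcal S$.

The function $\psi$ is nonincreasing. Apply Chebyshev's association inequality on $\mathcal S$, and the bound $\psi\le\inf_{\mathcal S}\psi$ outside $\mathcal S$. This gives $\mathrm E\psi(\varepsilon_t+4)\le\mathrm E_r[\psi|\mathcal S]$. With Step 1,

$$\mathrm Ee^{-u(\varepsilon_t+5.5)/2}\le\big(1+G/16\big)\big(1-\tfrac12(1-e^{-1/2})G\big)\le e^{-0.13G}.\tag{20}$$

*Step 3: comparison with a queue.* The prediction error satisfies $x_{t+1}=\phi\,(x_t-u(x_t+\varepsilon_t))+\eta_{t+1}$. Since $u$ and $\pi$ are nondecreasing,

$$x-u(x+\varepsilon)\le\max(x,5.5)-u(\varepsilon+5.5).$$

Thus $z_t=(x_t-5.5)_+$ obeys $z_{t+1}\le(z_t+\zeta_t)_+$, with i.i.d. increments

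$$\zeta_t=\eta_{t+1}-5.5(1-\phi)-\phi\,u(\varepsilon_t+5.5).$$

By (20), Jensen's inequality and $Q\le2(1-\phi)+\phi G$,

$$\log\mathrm Ee^{\zeta_t/2}\le Q/8-2.75(1-\phi)-0.13\,\phi G<0.$$

Iterating the recursion gives

$$z_{t+1}\le\max\Big\{\Big(z_1+\sum_{s=1}^t\zeta_s\Big)_+,\ \max_{2\le j\le t+1}\sum_{s=j}^t\zeta_s\Big\}.$$

The first entry tends to zero in mean square, because $\mathrm E\exp\{\frac12(z_1+\sum_{s\le t}\zeta_s)\}\to0$. By the maximal inequality for nonnegative supermartingales, as in Kingman (1964), the second entry exceeds $z$ with probability at most $e^{-z/2}$. Hence $\limsup_t\mathrm Ez_t^2\le8$.

The same argument applies to $-x_t$, since $-\varepsilon_t$ is also log-concave. Therefore $\limsup_t\mathrm E(|x_t|-5.5)_+^2\le16$, and $\mathrm{RMSE}^{\rm im}\le5.5+4=9.5$. Finally, $9.5\sqrt3<17$. ∎

## E Proof of Proposition 2

The prediction $y_{t-1}-\mathrm E\varepsilon_t$ has mean squared error $Q+\pi^2/6$, which proves the second claim.

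For the ESD filter with learning rate $H>0$, the prediction error satisfies

$$x_{t+1}=x_t-Hs_t+\eta_{t+1},\qquad s_t=e^{x_t+\varepsilon_t}-1,$$

where $e^{\varepsilon_t}$ is standard exponential. Suppose $\mathrm Ex_t^2\le m^2$ for all large $t$. Then $m^2\ge Q$ and $H(\mathrm Es_t^2)^{1/2}\le2m$.

Since $\mathrm Ex_t$ is bounded, the time averages of $\mathrm Es_t=\mathrm Ee^{x_t}-1$ tend to zero. Hence $\limsup_t\mathrm Ee^{x_t}\ge1$. Because $\eta_t$ is independent of $x_t-\eta_t$,

$$\mathrm Es_t^2\ge\mathrm E\operatorname{Var}(s_t|x_t)=\mathrm Ee^{2x_t}\ge e^Q(\mathrm Ee^{x_t})^2.$$

It follows that $He^{Q/2}\le2m$.

On the other hand, $s_t\ge-1$ implies $x_t-x_{t+k}\ge-\sum_{j=1}^k\eta_{t+j}-kH$. Taking $L^2$ norms of positive parts gives $2m\ge\sqrt{kQ/2}-kH$. Choose $k=\lceil32m^2/Q\rceil\le33m^2/Q$. Then $kH\ge2m$, so $H\ge2Q/(33m)$.

Combining the two bounds on $H$ gives $m^2\ge Qe^{Q/2}/33$. ∎
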